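# Sharp Limits on Extrapolation in Sequential Convex Programming

Claude

*Autonomous unpublished manuscript*

**Summary.** Full-step sequential convex programming (SCP) converges locally with rate $\theta$ if the product $\theta$ of a stability modulus of the subproblem and the norm of the Hessian of the Lagrangian is below one. This paper asks how much is gained by linearizing at affine combinations of earlier iterates. Under strong regularity, fixed weights attain every rate above $\tan(\pi\theta/4)$ for any closed convex constraint set. If the modulus is measured at the solution, no choice of weights guarantees a smaller rate uniformly in the dimension, so extrapolation saves at most a factor $\pi/2$ in the worst-case number of iterations. If the modulus is the Lipschitz constant of strong regularity, the constant $\pi/4$ is sharp as $\theta\to0$ for deterministic black-box extrapolation.

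## 1 Introduction and Problem Statement

We study the nonconvex problem

$$\min_x\ c^Tx\quad\text{s.t.}\quad g(x)=0,\quad x\in\Omega, \tag{P}$$

with a smooth map $g:\mathbf R^n\to\mathbf R^m$ and a closed convex set $\Omega$. An SCP step linearizes $g$, retains $\Omega$, and solves the resulting convex problem.

Tran Dinh and Diehl [14] proved local linear convergence of the full-step method when $\theta=\gamma\kappa<1$. Here $\gamma$ is the strong regularity constant of the subproblem and $\kappa$ bounds the Hessian of the Lagrangian. Their contraction factor lies in $(\theta,1)$, and Cunis and Legat [2] later obtained the factor $\theta$.

Sharper results assume that $\Omega$ is described by smooth inequalities satisfying linear independence and strict complementarity. The iteration map is then differentiable with real spectrum, and its exact rate is known (see Messerer *et al.* [12]). Frey *et al.* [4] study Anderson acceleration of related SQP-type methods in this setting. For a linear iteration with spectrum in $[-\theta,\theta]$, Chebyshev weights [5] give the rate $\theta/(1+\sqrt{1-\theta^2})$. This is about $\theta/2$ for small $\theta$ and is a square-root speed-up as $\theta\to1$. The theorem of [14], however, covers every closed convex $\Omega$. In that generality we know of neither a guarantee below $\theta$ nor a lower bound for extrapolation.

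The closest lower bounds concern other problem classes. Guille-Escuret *et al.* [7] showed that gradient descent cannot be accelerated under conditions imposed only relative to the minimizer. Drori and Taylor [3] treat smooth strongly convex minimization, and Grimmer and Liu [6] treat linear minimization oracles.

**1.1. Contribution.** We prove three results.

- Theorem 1 gives explicit weights attaining every rate above $\tan(\pi\theta/4)$. It holds under the assumptions of [14], and more generally with $\theta=\gamma_0\kappa$ for a modulus $\gamma_0$ measured at the solution.
- Theorem 2 is the main result. With $\theta=\gamma_0\kappa$, no extrapolation has a smaller dimension-free rate, even if its weights are chosen with full knowledge of the problem. Theorems 1 and 2 also determine the optimal rate for unequal lower and upper bounds on the Hessian.
- Theorem 3 uses exactly the assumptions of [14], with $\theta=\gamma\kappa\le10^{-3}$. No deterministic black-box extrapolation has a dimension-free rate below $\frac{\pi}{4}\theta(1-6\theta^{1/3})$. For small $\theta$, the Chebyshev rate is therefore out of reach for these methods.

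Several tools are borrowed. The upper bound uses an exponentially weighted circle criterion (cf. [11]). Its weights come from the extremal function of the harmonic Schwarz lemma [8], in the spirit of conformal-map design in robust control [9]. The lower bounds follow the zero-chain and resisting-oracle schemes of [13, 3]. Gram matrices built from the Poisson kernel appear in the work of Lerman and Zhang [10] on Anderson acceleration for affine maps. Our construction turns a sign-changing shift of this kernel into an indefinite Hessian and a convex set.

**1.2. Problem Statement.** All norms are Euclidean, and $\nabla g(y)\in\mathbf R^{n\times m}$. The subproblem at a linearization point $y$ is

$$\min_x\ c^Tx\quad\text{s.t.}\quad g(y)+\nabla g(y)^T(x-y)=0,\quad x\in\Omega. \tag{$\mathrm P_{\rm cvx}(y)$}$$

With $z=(x,\lambda)$ and $K=\Omega\times\mathbf R^m$, its KKT condition is $0\in F(z;y)+N_K(z)$, where $N_K$ is the normal cone and

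$$F(z;y):=\begin{pmatrix}c+\nabla g(y)\lambda\\ g(y)+\nabla g(y)^T(x-y)\end{pmatrix}.$$

When the KKT point is unique, we write it as $z_+(y)=(x_+(y),\lambda_+(y))$.

**1.3. Extrapolated SCP Framework.** An *extrapolated SCP method* starts from $x^0\in\Omega$ and repeats two steps for $k=1,2,\dots$:

1. Choose $y^k$ in the affine hull $\operatorname{aff}\{x^0,\dots,x^{k-1}\}$.
2. Set $z^k=(x^k,\lambda^k):=z_+(y^k)$.

The full-step method takes $y^k=x^{k-1}$. Damping, line searches, momentum and Anderson acceleration of any depth also have this form. Methods that change the subproblem, or use derivatives of $g$ to leave the affine hull, are not covered.

A method is *deterministic black-box* if $y^k$ is a function of $c$, $g$, $x^0$ and $z^1,\dots,z^{k-1}$. An example is the fixed-weight rule

$$y^k=\sum_{j=1}^q\beta_jx^{k-j},\qquad \sum_{j=1}^q\beta_j=1,\qquad x^i:=x^0\ \text{ for } i<0. \tag{1}$$

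## 2 Local Convergence of Extrapolated SCP Methods

The assumptions of [14] are as follows.

**(A1)** $z^*=(x^*,\lambda^*)$ is a KKT point of (P), and $g$ is twice continuously differentiable near $x^*$.

**(A2)** For each $\delta=(\delta_c,\delta_g)$ in an open ball $U$ centered at $0$, the inclusion $\delta\in F(z;x^*)+N_K(z)$ has a unique solution $z(\delta)=(x(\delta),\lambda(\delta))$. The map $z(\cdot)$ is $\gamma$-Lipschitz on $U$.

**(A3)** The matrix $E:=\sum_i\lambda_i^*\nabla^2g_i(x^*)$ satisfies $\|E\|\le\kappa$, where $0<\gamma\kappa<1$.

We also use a weakening of (A3).

**(B)** There are $\gamma_0>0$, $a\in(0,1)$ and $b>0$ such that $-aI\preceq\gamma_0E\preceq bI$ and

$$\|x(u,0)-x^*\|^2\le\gamma_0\,u^T\big(x(u,0)-x^*\big)\quad\text{whenever }(2u,0)\in U. \tag{2}$$

*Remark 1.* i) In [14], uniqueness in (A2) is required only near $z^*$. The solutions form the KKT set of a convex program, which is convex, so the two versions agree after shrinking $U$.

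ii) Inequality (2) compares perturbed solutions only with $x^*$, as does the contraction estimate in [14]. It implies $\|x(u,0)-x^*\|\le\gamma_0\|u\|$.

The first lemma is a local form of the Baillon–Haddad inequality [1].

**Lemma 1.** *Assumptions (A1)–(A3) imply (B) with $\gamma_0=\gamma$ and $a=b=\gamma\kappa$.*

*Proof.* Define

$$h(u):=\sup\{(u-c)^T(x-x^*):x\in\Omega,\ \nabla g(x^*)^T(x-x^*)=0\}.$$

This function is convex, and $h\ge0=h(0)$. For $(u,0)\in U$, the vector $v:=x(u,0)-x^*$ is a subgradient at $u$. It depends continuously on $u$, so it is the gradient, and this gradient is $\gamma$-Lipschitz. If $(2u,0)\in U$, then $\|v\|\le\gamma\|u\|$ allows us to write

$$0\le h(u-v/\gamma)\le h(u)-\frac{\|v\|^2}{2\gamma},\qquad h(u)+v^T(v/\gamma-u)\le h(v/\gamma)\le\frac{\|v\|^2}{2\gamma}.$$

Together these give (2). □

**Lemma 2.** *Suppose that (A1) and (A2) hold. For $y$ near $x^*$, the problem $\mathrm P_{\rm cvx}(y)$ has a unique KKT point, and*

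$$z_+(y)=z\big(-E(y-x^*),0\big)+o(\|y-x^*\|).$$

*Proof.* Take $x^*=0$ and put $\delta(z;y):=F(z;0)-F(z;y)$. This is affine in $z$, with linear part of norm $O(\|y\|)$. Taylor expansion gives $\delta(z^*;y)=(-Ey,0)+o(\|y\|)$.

For small $y$, the map $z\mapsto z(\delta(z;y))$ is therefore a $\frac12$-contraction of the closed unit ball about $z^*$ into itself. Its fixed point $z_+$ is the only KKT point of $\mathrm P_{\rm cvx}(y)$ in this ball, and

$$\|z_+-z^*\|\le2\gamma\|\delta(z^*;y)\|=O(\|y\|).$$

The KKT set is convex, so it contains no other point. Finally, $\delta(z_+;y)=(-Ey,0)+o(\|y\|)$, and (A2) gives the expansion. □

In particular, under (B) with $a=b=\theta$, a full step contracts the primal error by a factor of at most $\theta+o(1)$.

We now define the optimal rate. Put

$$\phi_0:=\frac{\pi a}{a+b},\qquad \omega:=\frac{\pi ab}{a+b},\qquad \rho(a,b):=\frac{\sin(\omega/2)}{\sin(\phi_0+\omega/2)}. \tag{3}$$

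Since $a<1$, we have $\phi_0+\omega<\pi$ and hence $0<\rho(a,b)<1$. In the symmetric case,

$$\rho(\theta,\theta)=\tan(\pi\theta/4).$$

On $[-\pi,\pi]$, let $\sigma(\phi):=a$ for $|\phi|<\phi_0$ and $\sigma(\phi):=-b$ otherwise. The choice of $\phi_0$ gives $1/\sigma$ mean zero. The Fourier series of $1/\sigma$ is the real part, at $w=e^{\mathrm i\phi}$, of the series

$$H(w):=\frac2\omega\sum_{j\ge1}\frac{\sin j\phi_0}{j}\,w^j.$$

For $r\in(0,1)$, the number $\frac\omega2H(r)=-\arg(1-re^{\mathrm i\phi_0})$ is the angle at the vertex $1$ of the triangle with vertices $0$, $1$, $re^{\mathrm i\phi_0}$. Thus $H$ is positive and strictly increasing on $(0,1)$, and the law of sines gives

$$H(\rho(a,b))=1. \tag{4}$$

**Theorem 1.** *[Upper Bound] Suppose that (A1), (A2) and (B) hold, and let $\rho(a,b)<\alpha<1$. There are weights $\beta_1,\dots,\beta_q$, depending only on $a,b,\alpha$, and constants $C,R>0$ with the following property. If $\|x^0-x^*\|\le R$, then method (1) is well-defined and*

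$$\|z^k-z^*\|\le C\alpha^k\|x^0-x^*\|\qquad(k\ge1). \tag{5}$$

*The constants $C,R$ depend only on $a,b,\alpha,\gamma,\gamma_0$, $\|\lambda^*\|$, the radius of $U$, and a local bound and modulus of continuity for $\nabla^2g$. Under (A1)–(A3), every $\alpha\in(\tan(\pi\gamma\kappa/4),1)$ is admissible.*

*Proof.* Take $x^*=0$ and $S:=-\gamma_0E$, so that $-bI\preceq S\preceq aI$. By Lemma 2 and (2), for each $\varepsilon>0$ there is $R_\varepsilon>0$ such that

$$\|x_+(y)\|^2\le x_+(y)^TSy+\varepsilon\|y\|^2\qquad(\|y\|\le R_\varepsilon). \tag{6}$$

Consider the polynomials

$$H_q(w):=\frac2\omega\sum_{j=1}^q\Big(1-\frac j{q+1}\Big)\frac{\sin j\phi_0}{j}\,w^j.$$

On the unit circle, $\operatorname{Re}H_q$ is a Fejér mean of $1/\sigma$ and so takes values in $[-1/b,1/a]$. Consequently,

$$\operatorname{Re}H_q(w)\,S\preceq I\qquad(|w|=1). \tag{7}$$

By (4), $H_q(\alpha)\to H(\alpha)>1$. Fix $q$ with $H_q(\alpha)>1$, put $\nu:=1/H_q(\alpha)$, and define the weights by

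$$\sum_{j=1}^q\beta_jw^j:=\nu H_q(\alpha w).$$

They sum to one. Let $\bar H:=\max_{|w|=1}|H_q(w)|$ and $\varepsilon:=(1-\nu)/(4\bar H^2)$.

Suppose that $\|y^k\|\le R_\varepsilon$ for $1\le k\le N$. Put $X_k:=\alpha^{-k}x^k$ for these $k$, and $X_k:=0$ for all other integers $k$. For $1\le k\le N$ we have $\alpha^{-k}y^k=V_k+D_k$, where

$$V_k:=\sum_{j=1}^q\beta_j\alpha^{-j}X_{k-j},\qquad D_k:=\alpha^{-k}\sum_{j=k}^q\beta_jx^0.$$

Only $D_1,\dots,D_q$ can be nonzero, so the $\ell^2$ norm of $D=(D_k)_{k\ge1}$ is $O(\|x^0\|)$. The generating function of $V$ is $\nu H_q$ times that of $X$. Parseval's identity and (7) give

$$\sum_kX_k^TSV_k\le\nu\|X\|^2,\qquad \|V\|\le\bar H\|X\|.$$

Apply (6) to $y^k$, multiply by $\alpha^{-2k}$ and sum over $1\le k\le N$. We obtain

$$\frac{1-\nu}2\|X\|^2\le\max(a,b)\,\|X\|\|D\|+2\varepsilon\|D\|^2.$$

Hence $\|X\|\le C_1\|x^0\|$, and (1) gives $\|y^k\|\le C_2\alpha^k\|x^0\|$ for $k\le N+1$. The constants $C_1$ and $C_2\ge1$ do not depend on $N$.

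With $R:=R_\varepsilon/C_2$, induction from $y^1=x^0$ shows that this bound holds for all $k$. Lemma 2 then yields (5). All estimates used only the listed data. □

## 3 Lower Bounds

Both lower bounds use the following configuration of vectors.

**Lemma 3.** *Let $a,r\in(0,1)$, $b>0$, $\Lambda:=1/H(r)$ and $N\ge1$. There are a basis $\xi_0,\dots,\xi_N$ of $\mathbf R^{N+1}$ and a symmetric matrix $S$ with $-bI\preceq S\preceq aI$ such that, with $A_k:=\operatorname{aff}\{\xi_0,\dots,\xi_k\}$:*

*i) $\|\xi_i\|=r^i$ and $\|\sum_iv_i\xi_i\|^2\le\bar W\sum_ir^{2i}v_i^2$, where $\bar W$ does not depend on $N$;*

*ii) $\xi_i^TS\eta=\Lambda r^{2i}$ whenever $\eta\in A_{k-1}$ and $1\le k\le i\le N$;*

*iii) $\|\xi\|\ge c_0r^k$ for all $\xi\in A_k$, where $c_0^2:=r\Lambda/\max(a,b)$.*

*If $a=b$, then $r\Lambda\ge\pi a/4$ and $c_0^2\ge\pi/4$.*

*Proof.* Write $\mathcal M[\cdot]$ for the mean over $w=e^{\mathrm i\phi}$. Let

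$$P_r(\phi):=\frac{1-r^2}{1-2r\cos\phi+r^2}=\sum_{j\in\mathbf Z}r^{|j|}w^j,\qquad W(\phi):=\Lambda\,\frac{P_r(\phi)-P_r(\phi_0)}{\sigma(\phi)}.$$

The numerator and denominator of $W$ change sign together. Thus $W$ is even, bounded, and positive except at $\pm\phi_0$. Moreover, $\mathcal M[1/\sigma]=0$ and $\mathcal M[P_r/\sigma]=H(r)$, so $\mathcal M[W]=1$.

Equip the real polynomials of degree at most $N$ with an inner product and a symmetric operator by

$$\langle p,\tilde p\rangle:=\mathcal M[\bar p\,\tilde p\,W],\qquad \langle p,S\tilde p\rangle:=\mathcal M[\bar p\,\tilde p\,\sigma W].$$

Identify this space isometrically with $\mathbf R^{N+1}$, and put $\xi_i:=(rw)^i$. The bounds on $S$ follow from $-b\le\sigma\le a$, and i) holds with $\bar W=\sup W$. For $j<i$,

$$\xi_i^TS\xi_j=\Lambda r^{i+j}\mathcal M\big[w^{j-i}(P_r-P_r(\phi_0))\big]=\Lambda r^{2i}.$$

This value does not depend on $j$, which proves ii).

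A point of $A_k$ is a polynomial $p$ of degree at most $k$ with $p(1/r)=1$. Its reversal $\hat p(w):=w^kp(1/w)$ satisfies $\hat p(r)=r^k$, and $|\hat p|=|p|$ on the circle. With $G(w):=1-2w\cos\phi_0+w^2$, we have

$$|P_r(\phi)-P_r(\phi_0)|=P_r(\phi)\frac{2r|\cos\phi-\cos\phi_0|}{G(r)}=P_r(\phi)\frac{r|G(w)|}{G(r)}.$$

Poisson's formula for the polynomial $\hat p^2G$ now gives

$$\|p\|^2\ge\frac{c_0^2}{G(r)}\,\mathcal M\big[|\hat p^2G|\,P_r\big]\ge c_0^2\,\hat p(r)^2=c_0^2r^{2k}.$$

Finally, if $a=b$, then $H(r)=\frac4{\pi a}\arctan r\le\frac{4r}{\pi a}$. □

We next turn this configuration into a problem of the form (P). Let $\Delta:=\operatorname{conv}\{0,\xi_0,\dots,\xi_N\}$. Let $f$ be continuous and $\mu$-strongly convex on $\Delta$, with $f\ge0=f(0)$. For $M>0$ and $x=(\xi,\tau_1,\tau_2)\in\mathbf R^{N+3}$, define

$$c^Tx:=M\tau_1+M\tau_2,\qquad g(x):=-M\tau_2-\tfrac12\xi^TS\xi,\qquad \Omega:=\{x:\xi\in\Delta,\ f(\xi)\le M\tau_1\}. \tag{8}$$

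Let $T(u)$ be the minimizer of $f(\xi)-u^T\xi$ over $\Delta$.

**Lemma 4.** *Problem (8) has the KKT point $(x^*,\lambda^*)=(0,1)$, with $E=\operatorname{diag}(-S,0,0)$. If $y$ has first block $\eta$, then $z_+(y)$ is given by*

$$\xi=T(S\eta),\qquad \tau_1=f(\xi)/M,\qquad \tau_2=\big(\tfrac12\eta-\xi\big)^TS\eta/M,\qquad \lambda=1. \tag{9}$$

*For each $\varepsilon>0$ there is $M_0(\mu,\varepsilon)$ such that, for $M\ge M_0$, (A2) holds on the unit ball with $\gamma=1/\mu+\varepsilon$.*

*Proof.* Stationarity in $\tau_2$ forces $\lambda=1$. Eliminating $\tau_1$ and $\tau_2$ gives (9), and $y=0$ gives the KKT point.

For $\delta=(u,\delta_1,\delta_2,\delta_g)$ in the unit ball and $M\ge2$, the same computation gives

$$z(\delta)=\Big(T(\tilde u),\ \frac{f(T(\tilde u))}M,\ -\frac{\delta_g}M,\ 1-\frac{\delta_2}M\Big),\qquad \tilde u:=\frac u{1-\delta_1/M}.$$

The map $T$ is $1/\mu$-Lipschitz. Since $\tilde u$ is a subgradient of $f$ at $T(\tilde u)$, the map $f\circ T$ is $2/\mu$-Lipschitz on $\|\tilde u\|\le2$. The map $\delta\mapsto\tilde u$ has Lipschitz constant $1+O(1/M)$. Hence $z(\cdot)$ has Lipschitz constant at most $(1+O(1/M))/\mu$. □

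*Remark 2.* For $d\in(0,1]$, replacing $\Delta$ by $d\Delta$ and $f$ by $d^2f(\cdot/d)$ preserves $\mu$ and replaces $T$ by $dT(\cdot/d)$. Both constructions below carry over under this scaling, with $x^0=(\xi_0,\tau_1,0)$ replaced by $(d\xi_0,d^2\tau_1,0)$. The initial point can thus be placed arbitrarily close to $x^*$. We write the proofs for $d=1$.

We can now show that the rate (3) is optimal.

**Theorem 2.** *[Matching Lower Bound] Let $a\in(0,1)$, $b>0$ and $0<r<\rho(a,b)$. There are constants $\gamma,c_1>0$ such that, for every $N\ge1$, some problem (8) and some $x^0\in\Omega\setminus\{x^*\}$ have the following properties.*

*i) Assumptions (A1), (A2) and (B) hold with these $a,b,\gamma$, with $\gamma_0=1$, and with $U$ the unit ball.*

*ii) Every extrapolated SCP method started at $x^0$ satisfies*

$$\operatorname{dist}\big(x^*,\operatorname{aff}\{x^0,\dots,x^k\}\big)\ge c_1r^k\|x^0-x^*\|\qquad(0\le k\le N). \tag{10}$$

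*The distance $\|x^0-x^*\|$ can be made arbitrarily small. If $a=b$, one can take $c_1=1/2$.*

*Proof.* Apply Lemma 3. By (4), $\Lambda>1$. Put $p:=(1+\Lambda)/2$ and $\varepsilon:=(\Lambda-p)(1-r^2)$. For $\xi=\sum_iv_i\xi_i\in\Delta$, define

$$f(\xi):=\sum_{i=0}^Nr^{2i}\Big(pv_i+\frac\varepsilon2v_i^2\Big).$$

By Lemma 3 i), $f$ is strongly convex with modulus $\mu=\varepsilon/\bar W$. Convexity of $\|\cdot\|^2$ gives $f(\xi)\ge p\|\xi\|^2$, and clearly $f\le\Lambda$.

Choose $M\ge\max(M_0(\mu,1),\Lambda)$ with $1/p+\Lambda/M^2\le1$. Lemma 4 gives (A1) and (A2) with $\gamma=1/\mu+1$, which does not depend on $N$.

The point $x=x(u,0)$ has the form $(\xi,f(\xi)/M,0)$ and minimizes $(c-u)^Tx$ over a set containing $0$. Therefore

$$\|x\|^2\le\Big(\frac1p+\frac\Lambda{M^2}\Big)f(\xi)\le f(\xi)=c^Tx\le u^Tx.$$

Since $-aI\preceq E\preceq bI$, this proves (B) with $\gamma_0=1$.

Now let $\eta\in A_{k-1}$ with $1\le k\le N$, and put $J(\xi):=f(\xi)-\xi^TS\eta$. By Lemma 3 ii),

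$$\frac{\partial J}{\partial v_i}=r^{2i}(p-\Lambda+\varepsilon v_i)\qquad(i\ge k).$$

Throughout $\Delta$ we thus have

$$\frac{\partial J}{\partial v_k}\le-(\Lambda-p)r^{2k+2}<0,\qquad \frac{\partial J}{\partial v_i}\ge-(\Lambda-p)r^{2k+2}\quad(i>k).$$

Moving the barycentric weights of the vertices $0,\xi_{k+1},\dots,\xi_N$ to $\xi_k$ therefore does not increase $J$. The minimizer of $J$ is unique, so $T(S\eta)\in A_k$.

Take $x^0:=(\xi_0,f(\xi_0)/M,0)$, so that $\|x^0\|\le\sqrt2$. By (9) and induction, every point of $\operatorname{aff}\{x^0,\dots,x^k\}$ has its first block in $A_k$. Lemma 3 iii) gives (10) with $c_1=c_0/\sqrt2$, which exceeds $1/2$ if $a=b$. □

*Remark 3.* In these examples, all the data that determine $C$ and $R$ in Theorem 1 are bounded independently of $N$. Given $\alpha<\rho(a,b)$, take $r\in(\alpha,\rho(a,b))$ and let $N$ grow. Then (10) shows that no extrapolated SCP method satisfies (5) with such constants. As usual for bounds of this kind [13], the dimension grows with the number of iterations.

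The constant $\gamma$ in Theorem 2 may be much larger than $\gamma_0$. The next theorem controls $\gamma$ itself by adapting $\Omega$ to the method.

**Theorem 3.** *[Lower Bound under (A1)–(A3)] Let $0<\theta\le10^{-3}$ and $r:=\frac\pi4\theta(1-6\theta^{1/3})$. For every $N\ge1$ and every deterministic black-box extrapolated SCP method, there are a problem (8) and a point $x^0\in\Omega\setminus\{x^*\}$ such that (10) holds with $c_1=1/2$. The problem satisfies (A1)–(A3) with $\gamma=1+\theta^{1/3}$, $\gamma\kappa=\theta$, and $U$ the unit ball. The distance $\|x^0-x^*\|$ can be made arbitrarily small.*

*Proof.* Put $\varepsilon:=\theta^{1/3}\le0.1$ and apply Lemma 3 with $a=b=\theta/(1+\varepsilon)$. Then

$$r\le0.8\,\varepsilon^3,\qquad \Lambda\ge\frac1{(1+\varepsilon)(1-6\varepsilon)}\ge1+5\varepsilon,\qquad \Lambda(1-r^2)\ge1+4.5\,\varepsilon.$$

Fix $M\ge\max(M_0(1,\varepsilon),1)$ and $x^0:=(\xi_0,1/M,0)$. This determines $c$ and $g$. We construct a $1$-strongly convex $f$ while the method runs. Lemma 4 then gives (A1)–(A3) with $\kappa=a$.

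*Step 1: a scalar function.* Let

$$\Psi(t):=\varepsilon t^2+\varepsilon t+\varepsilon^{-2}\max(0,\,t-1-2\varepsilon).$$

For $t\ge1$ and each subgradient $\Psi'$ at $t$, we claim that

$$r^2\Psi(t/r)\le\Psi(t), \tag{11}$$

$$\Psi(t)+\Psi'\cdot(\varepsilon-t)\le0, \tag{12}$$

$$\Psi(t)+\Psi'\cdot(1+\varepsilon-t)+(1+r)t\le\Lambda(1-r^2). \tag{13}$$

Inequality (11) follows from $r^2\Psi(t/r)\le\varepsilon t^2+r(\varepsilon+\varepsilon^{-2})t\le\varepsilon t^2+\varepsilon t$.

For the other two, write $\Psi'=2\varepsilon t+\varepsilon+\chi\varepsilon^{-2}$, where $\chi\in[0,1]$ is a subgradient of the maximum term. For every real $u$,

$$\Psi(t)+\Psi'\cdot(u-t)=\varepsilon t(2u-t)+\varepsilon u+\chi\varepsilon^{-2}(u-1-2\varepsilon).$$

For $u=\varepsilon$ this is at most $\varepsilon(3\varepsilon-1)<0$, which proves (12). Now take $u=1+\varepsilon$. If $t\le1+2\varepsilon$, the left side of (13) is at most

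$$\varepsilon(1+\varepsilon)^2+\varepsilon(1+\varepsilon)+(1+r)(1+2\varepsilon)\le1+4.5\,\varepsilon.$$

If $t>1+2\varepsilon$, then $\chi=1$, and the left side is at most $2t-\varepsilon t^2-1/\varepsilon+\varepsilon(1+\varepsilon)\le\varepsilon(1+\varepsilon)$. This proves (13).

*Step 2: the replies.* Let $s$ be the linear functional with $s(\xi_i)=r^i$, and put

$$\Delta_k:=\operatorname{conv}\{\xi_0,\dots,\xi_k\},\qquad \psi_k(\xi):=r^{2k}\Psi\big(s(\xi)/r^k\big).$$

On $\Delta_k$ we have $s(\xi)\ge\max(r^k,\|\xi\|)$.

At iteration $k\le N$, the method supplies a point with first block $\eta^k\in A_{k-1}$. Given affine functions $\ell_1,\dots,\ell_{k-1}$, define

$$\begin{aligned}
p_k&:=\max(\psi_k,\ell_1,\dots,\ell_{k-1}),\\
\zeta^k&:=\operatorname*{argmin}_{\xi\in\Delta_k}\ \tfrac12\|\xi\|^2+p_k(\xi)-\xi^TS\eta^k,\\
\ell_k(\xi)&:=p_k(\zeta^k)+(S\eta^k-\zeta^k)^T(\xi-\zeta^k).
\end{aligned}$$

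We reply according to (9), using $\zeta^k$ for $\xi$ and $\frac12\|\zeta^k\|^2+p_k(\zeta^k)$ for $f(\xi)$. Since $\zeta^k\in A_k$, the next query has its first block in $A_k$.

The optimality condition for $\zeta^k$ gives an affine function $\bar\ell$ with

$$\ell_k\le\bar\ell\le p_k\quad\text{on }\Delta_k. \tag{14}$$

Here $\bar\ell$ is a convex combination of functions $\ell$ of two types: tangents to $\psi_k$ at $\zeta^k$, and functions $\ell_j$ with $j<k$ and $\ell_j(\zeta^k)=p_k(\zeta^k)$.

*Step 3: an invariant.* We prove by induction that there are numbers $L_k\ge0$ with

$$\ell_k\le L_k(s-\varepsilon r^k)\quad\text{on }\Delta. \tag{15}$$

Write $s(\zeta^k)=tr^k$, where $t\ge1$, and put $e:=r^{2k}\big((1+r)t-\Lambda(1-r^2)\big)$. We first find, for each $\ell$ of either type, a number $L\ge0$ such that

$$\ell\le L(s-\varepsilon r^k)\ \text{ on }\Delta,\qquad \ell(\xi_k)+e\le-L\varepsilon r^k. \tag{16}$$

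A tangent has the form $\ell=r^{2k}\big(\Psi(t)+\Psi'\cdot(s/r^k-t)\big)$. With $L=r^k\Psi'$, the two inequalities in (16) are (12) and (13).

For $\ell=\ell_j$, take $L=L_j$. The first inequality follows from the induction hypothesis. Moreover,

$$Ltr^k\ge\ell_j(\zeta^k)\ge\psi_k(\zeta^k)\ge\varepsilon t^2r^{2k},$$

so $e\le2tr^{2k}\le2Lr^k/\varepsilon$. Since $j\le k-1$ and $\varepsilon/r\ge\varepsilon^{-2}$,

$$\ell_j(\xi_k)+e\le Lr^k\big(1-\varepsilon/r+2/\varepsilon\big)\le-L\varepsilon r^k.$$

Taking the convex combination, we see that $\bar\ell$ satisfies (16) with some $L=:L_k\ge0$. By (14), inequality (15) holds at $\xi_0,\dots,\xi_k$. At any other vertex $\xi\in\{0,\xi_{k+1},\dots,\xi_N\}$, Lemma 3 ii) and $\|\zeta^k\|\le tr^k$ give

$$\ell_k(\xi)-\ell_k(\xi_k)=(S\eta^k-\zeta^k)^T(\xi-\xi_k)\le e.$$

Thus $\ell_k(\xi)\le\bar\ell(\xi_k)+e\le-L_k\varepsilon r^k$. Since $s(\xi)\ge0$, inequality (15) holds at all vertices, and hence on $\Delta$.

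*Step 4: consistency.* Define

$$f:=\tfrac12\|\cdot\|^2+\max(0,\ell_1,\dots,\ell_N).$$

This function is $1$-strongly convex, and (15) gives $f\ge0=f(0)$.

By (11) and (14), $p_{k+1}\le p_k$ on $\Delta_k$. For $i\ge k$ it follows that $\ell_i\le p_i\le p_k$ on $\Delta_k$. For $i<k$, the inequality $\ell_i\le p_k$ holds by definition. Since $\ell_k(\zeta^k)=p_k(\zeta^k)>0$, the maximum defining $f$ is attained by $\ell_k$ at $\zeta^k$. Therefore

$$f(\zeta^k)=\tfrac12\|\zeta^k\|^2+p_k(\zeta^k),\qquad S\eta^k\in\partial f(\zeta^k).$$

So $\zeta^k=T(S\eta^k)$, and all replies are the true KKT points of the subproblems of (8).

Finally, (11) gives $f(\xi_0)\le\frac12+\psi_1(\xi_0)\le\frac12+\Psi(1)\le1$, so $x^0\in\Omega$. The method is deterministic, so on this problem it produces exactly the run constructed above. Lemma 3 iii) yields (10). □

## 4 Numerical Values

The table evaluates the closed-form rates for $a=b=\theta$. Its last column is the leading-order ratio of the worst-case iteration counts of full-step and optimally extrapolated SCP under (B).

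| Full step $\theta$ | Optimal rate $\rho=\tan(\pi\theta/4)$ | Chebyshev rate (linear iterations) | $\log\rho/\log\theta$ |
|---|---|---|---|
| 0.10 | 0.0787 | 0.0501 | 1.10 |
| 0.50 | 0.4142 | 0.2679 | 1.27 |
| 0.90 | 0.8541 | 0.6268 | 1.50 |
| 0.99 | 0.9844 | 0.8676 | 1.56 |

This ratio never exceeds $\pi/2$. Indeed,

$$\frac{d}{d\theta}\log\tan\frac{\pi\theta}4=\frac{\pi}{2\sin(\pi\theta/2)}\le\frac\pi{2\theta},$$

and integration from $\theta$ to $1$ gives $\tan(\pi\theta/4)\ge\theta^{\pi/2}$. Under (B), extrapolation therefore gives no dimension-free square-root speed-up.

For small and moderate $\theta$, a short rule obtains more than half of the possible reduction in the rate. Since $|\cos\phi-\frac16\cos3\phi|\le\sqrt3/2$, the polynomial $\frac2{\sqrt3\,\theta}(w-w^3/6)$ satisfies (7) and can replace $H_q$ in the proof of Theorem 1. The resulting method

$$y^k=\frac{6x^{k-1}-\alpha^2x^{k-3}}{6-\alpha^2}$$

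has rate $\alpha\in(0,1)$ whenever $\alpha-\alpha^3/6>\sqrt3\,\theta/2$. For $\theta=0.5$, this allows $\alpha=0.449$.

One case is settled only asymptotically. When $\theta=\gamma\kappa$ is defined by the Lipschitz constant, Theorems 1 and 3 show that the best dimension-free rate of deterministic black-box extrapolation is $(\pi/4+o(1))\theta$ as $\theta\to0$. We have not determined its exact value for fixed $\theta$.
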